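# One Event-triggered Update per Step Can Outperform $M_s-1$ Scheduled Ones for Identical Constrained Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central computer that runs model predictive control (MPC) for $M_s$ systems may be able to update only $M_c<M_s$ of them per time step. It can choose them with an event-trigger or follow a fixed schedule. We determine how much a trigger can improve worst-case guarantees for identical, independent linear systems that start at rest and have convex constraints and bounded disturbances. Let $N$ be a horizon within which the undisturbed system can contract its feasible set by one half. For fixed $M_s$ and $M_c$, the largest possible gain in the tolerated disturbance size is $\Theta(\log N)$. On suitable high-dimensional systems, a trigger with one update per step attains this gain even over all fixed schedules with $M_s-1$ updates per step. Conversely, round-robin MPC with the same budget always comes within a factor $O(\log N)$ of the best trigger. For nonlinear systems, the gain is unbounded even when their memory has a fixed length.

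## I. INTRODUCTION

When one server runs MPC for many systems, its size is set by the number of plans it must deliver in the busiest time step. Gräfe and Trimpe [1] therefore impose a hard budget. They consider $M_s$ independent systems with the same dynamics and allow $M_c<M_s$ new plans per step. Their trigger serves the systems with the largest prediction errors, in the spirit of [2], [3]. They prove constraint satisfaction and stability for small disturbances.

However, a fixed schedule respects the same budget without any trigger. With the Lipschitz estimate proposed in [1], the error bound of [1, Lemma 1] equals that of round-robin. One may even doubt that any trigger can do better, since worst-case disturbances can hit all systems in the same way at the same time. We thus ask: *Can event-triggering lower the peak load needed for a worst-case guarantee, and by how much can it enlarge the tolerated disturbances?*

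The closest comparisons concern a single loop and its average rate. For a stochastic integrator, triggering beats periodic sampling [4]. Antunes and Hespanha [5] show, under mild assumptions, that a deterministic trigger cannot improve both the $\ell_2$ gain and the average rate of optimal periodic control. Bahraini et al. [6] treat hard constraints and a hard budget. They fix the controllers and invariant sets and reduce the task to windows scheduling. None of these works compares the best trigger with the best fixed schedule under a hard budget.

This work makes that comparison for identical linear systems with convex constraints that start at rest. The controllers on both sides are arbitrary, and $N$ is the contraction horizon of Assumption 1 below.

- **Triggering can cut the peak load from $M_s$ to one** (Theorem 1). On some systems, one triggered update per step suffices, while every fixed schedule needs all $M_s$ updates. This remains true if the fixed schedule faces disturbances that are smaller by a factor of order $(\log N)/M_s^3$.
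- **The gain is never more than logarithmic** (Theorem 2). Round-robin MPC with the same budget loses at most a factor $O(\log N)$ for fixed $M_s$. With twice the budget, the constant is absolute. Neither bound depends on the state dimension.

As in [1], we count plan updates and do not charge for evaluating the trigger. The systems in Theorem 1 have very large dimension, and their plans use the states of the other systems. The theorem establishes what is possible and is not a practical design.

The first proof uses Lyons's estimate for percolation on trees [7], [8] and the polynomial set systems familiar from [9]. The second uses the duality of nonanticipativity constraints [10] and a superposition of independent copies, as in Stein's maximal principle [11].

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max(a,0)$. The gauge of a convex set $\mathcal K$ is $\|x\|_{\mathcal K}=\inf\{r>0:x\in r\mathcal K\}$. For words, $|z|$ is the length and $z\wedge z'$ is the longest common prefix. The letter $C$ denotes absolute constants.

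## II. PROBLEM SETTING

We consider $M_s\ge2$ systems
$$x_i(t+1)=Ax_i(t)+Bu_i(t)+w_i(t),\qquad x_i(0)=0,\qquad \|w_i(t)\|\le\hat w. \tag{1}$$
The constraints are $x_i(t)\in\mathcal X$ and $u_i(t)\in\mathcal U$. Both sets are compact and convex and contain the origin in their interior.

Each system executes a stored input sequence, its *plan*, which is initially zero. At each time $t\ge1$, the computer knows all states up to time $t$. It then *serves* at most $M_c$ systems, which means that it replaces their plans from time $t$ on. A *scheme* is any causal rule for choosing these systems and plans. It has a *fixed schedule* if the served systems depend only on $t$.

**Definition 1.** A scheme is *safe for $\hat w$* if all constraints hold at all times for all disturbances in (1). The supremum of such $\hat w$ over all schemes with budget $M_c$ is $\hat w_{\rm ET}(M_c)$. The supremum over those with a fixed schedule is $\hat w_{\rm FS}(M_c)$.

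Let $\mathcal C$ be the compact convex set of states from which the undisturbed system can satisfy the constraints forever.

**Assumption 1.** The undisturbed system can steer every state in $\mathcal C$ into $\frac12\mathcal C$ in $N$ steps, with states in $2\mathcal X$ and inputs in $2\mathcal U$.

**Remark 1.** Every stabilizable system satisfies Assumption 1 for some $N$. Multiply an admissible trajectory by $1-t/N$ and track it with a stabilizing feedback. The tracking error is uniformly $O(1/N)$, and $\mathcal C$ contains a neighborhood of the origin. The assumption then also holds for every larger $N$.

Two questions remain. *How can a trigger outperform all fixed schedules? And what limits its advantage?* Section III answers the first and Section IV the second.

## III. EVENT-TRIGGER WITH ONE UPDATE PER STEP

We construct a system with one constraint for each path in a large tree. A path collects disturbances during $L$ stages, and a disturbance can be cancelled only in the step in which it is observed. Under a fixed schedule, some path collects an amount proportional to $L$.

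The trigger prevents this through two mechanisms. A served system protects its own copy of any path that it sees being disturbed in another system. The systems thus end up at risk on different paths. Moreover, different paths need service at mostly different times.

Throughout this section, $M=M_s$, the integer $L$ is sufficiently large in terms of $M$, and
$$D=2^{75L},\qquad q=D^6,\qquad T=L(D+1).$$

**Time patterns.** Words are formed over the alphabet $\mathbb F_q^2$. For $0\le j\le k<L$, put
$$\sigma(l)=(l+1)^{10}2^{-11l},\qquad \delta_k(j)=2^{-k}\frac{\sigma(k)}{\sigma(k-j)} .$$
Then $\delta_k(j)\ge2^{-12L}$, and $\delta_k(j+1)\le\frac12\delta_k(j)$ for $j<k$. The identity
$$\frac{\sigma(a+b)}{\sigma(a)\sigma(b)}=\Big(\frac{a+b+1}{(a+1)(b+1)}\Big)^{10}$$
gives
$$\delta_k(j)\le2^{-(k-j)}\delta_j(j), \tag{2}$$
$$\frac{\delta_k(j)}{\delta_k(d)}\le\Big(\frac{2}{\min(j-d,k-j)}\Big)^{10}\frac{\delta_j(j)}{\delta_j(d)}\qquad(d<j<k). \tag{3}$$

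For every stage $k<L$, position in $\{1,\dots,D\}$ and word $z$ with $|z|\le k$, toss an independent coin. It succeeds with probability $\delta_k(|z|)/\delta_k(|z|-1)$, where $\delta_k(-1)=1$. The *pattern* $P_k(z)$ is the set of positions at which all prefixes of $z$ succeed, including the empty word and $z$ itself. Each position lies in $P_k(z)$ with probability $\delta_k(|z|)$, and extending $z$ shrinks its pattern.

For a nonempty set $X$ of words of a common length $k$, define
$$\kappa(z,z')=\frac{\delta_k(k)}{\delta_k(|z\wedge z'|)},\qquad \lambda(X)=\min_{z\in X}\sum_{z'\in X}\kappa(z,z').$$

**Lemma 1.** *Some outcome of the coins satisfies the following for all stages, words and integers $\Delta$.*

(a) $|P_k(z)|\ge\frac12D\delta_k(|z|)$.

(b) $|P_k(z)\cap P_k(z')|\le2D\,\delta_k(|z|)\delta_k(|z'|)/\delta_k(|z\wedge z'|)$.

(c) $|P_k(z)\cap(P_{k'}(z')+\Delta)|\le2D\,\delta_k(|z|)\delta_{k'}(|z'|)$ *if $k\ne k'$ or $\Delta\ne0$.*

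(d) $\big|\bigcup_{z\in X}P_k(z)\big|\le|X|D\delta_k(k)\big(4/\lambda(X)+2^{-L}\big)$ *for every nonempty set $X$ of words of length $k$.*

*Proof.* **Step 1:** The expected count in (a) is twice the stated bound. In (b) and (c), it is at most half the bound.

For (d), we use the first-survivor argument of [8]. Fix a position and say that $z$ survives if $P_k(z)$ contains it. Order the words lexicographically, and let $X_+$ consist of those $z\in X$ with $\sum_{z'\in X,\,z'\ge z}\kappa(z,z')\ge\lambda(X)/2$.

Condition on $z$ being the first survivor in $X_+$. This reveals nothing about the prefixes of a word $z'>z$ beyond $z\wedge z'$. Hence each $z'\ge z$ survives with conditional probability $\kappa(z,z')$. The expected number of survivors in $X$ is $|X|\delta_k(k)$, so $X_+$ has a survivor with probability at most $2|X|\delta_k(k)/\lambda(X)$. The reversed order gives the same bound for $X\setminus X_+$. The expected count in (d) is thus at most $4|X|D\delta_k(k)/\lambda(X)$.

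**Step 2:** Changing all coins at one position changes any of the counts by at most two. By the bounded differences inequality [12], a count deviates from its mean by more than $yD^{2/3}$ with probability at most $2\exp(-y^2D^{1/3}/2)$. We take $y=1$ in (a)–(c) and $y=|X|$ in (d).

There are $e^{O(L^2)}$ nontrivial instances of (a)–(c) and $e^{O(yL^2)}$ sets $X$ of size $y$. Since $D^{1/3}=2^{25L}$, some outcome has no such deviation. The claims follow from $D^{2/3}=2^{-25L}D$ and $\delta_k(j)\ge2^{-12L}$. ∎

We fix such an outcome.

**The tree.** The root is the *head* of stage $0$ and carries the empty word. Below a head $h$ of stage $k<L$ with word $z$, the tree continues as follows.

1. For each $d\in P_k(z)$ in increasing order, there is one generation in which every node has $D^2$ children. These *regular* nodes $c$ have offset $\tau_c=k(D+1)+d$ and weight $\alpha_c=1/|P_k(z)|$.
2. In one further generation, every node has $q$ children, labelled by the letters of a set $F(h)\subset\mathbb F_q^2$. These *closing* nodes have offset $(k+1)(D+1)$ and weight zero. The child with letter $b$ is a head of stage $k+1$ with word $zb$, or a leaf if $k=L-1$.

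We take $F(h)$ to be the graph of a polynomial of degree at most $D^3$, using different polynomials for different heads. This is possible because there are at most $L(D^{2D}q)^L\le q^{D^3}$ heads. Thus
$$|F(h)\cap F(h')|\le D^3\qquad(h\ne h'). \tag{4}$$

Let $\mathcal T$ be the set of non-root nodes. A *path* runs from the root to a leaf. It has total weight $L$ and at most $T$ nodes in $\mathcal T$, whose offsets increase strictly.

**The system.** The input is $u=(\eta,v)$ with $\eta,v\in\mathbb R^{\mathcal T}$. The state consists of $\xi\in\mathbb R^{\mathcal T}$ and a shift register $y_1,\dots,y_T$. With $e=\xi+\eta$ and $S=2T^2$, the dynamics are
$$\begin{aligned}\xi(t+1)&=w^0(t),\\ y_1(t+1)&=S\,(e(t),v(t))+w^1(t),\\ y_{l+1}(t+1)&=y_l(t)+w^{l+1}(t)\qquad(1\le l<T).\end{aligned}$$

For a *start time* $s\in\mathbb Z$ and a path $\pi$, define the *level*
$$\ell(s,\pi)=\sum_{c\in\pi}\big(\alpha_c|e_c(s+\tau_c)|-v_c(s+\tau_c)\big), \tag{5}$$
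where signals at negative times are zero. Coordinate $c$ at time $t$ belongs to exactly one start time, namely $t-\tau_c$. At time $s+T+1$, the level can be read from the entries of $y/S$. The reading is exact if the register is undisturbed. Its error is at most $2T^2/S=1$ if $\hat w\le1$.

The set $\mathcal X$ requires $\|\xi\|_\infty\le1$, $\|y\|_\infty\le S(L+1)$, and a reading of at most
$$R=4M(1+C_1M)$$
on every path. Here $C_1$ is the absolute constant of Lemma 4. The set $\mathcal U$ requires $\|\eta\|_\infty\le1$, $\|v\|_\infty\le L$, and that the mean of $|v_c|$ over the children of any node is at most $1/T$. Both sets are polytopes with the origin in their interior.

**Lemma 2.** *The system satisfies Assumption 1 for $N\ge2T$, and $\hat w_{\rm FS}(M-1)\le M(R+1)/L$.*

*Proof.* **Step 1:** Take an admissible undisturbed trajectory from a state in $\mathcal C$ at time $0$. Set all input entries that belong to start times $s\ge0$ to zero. The levels with $s<0$ are unchanged, the others vanish, and all remaining constraints still hold. The state is zero at time $2T$.

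**Step 2:** Consider a safe scheme with a fixed schedule and budget $M-1$. For any $J$, some system is unserved in at least $J/M$ of the steps $1,\dots,J$. We disturb only this system.

Draw $s$ uniformly from $\{0,\dots,J-1\}$, and draw $\pi$ independently by choosing children uniformly. For $c\in\pi$, set $\xi_c(s+\tau_c)=\pm\hat w$ with an independent fair sign if the system is unserved at that time. All other disturbances are zero.

The input at time $s+\tau_c$ is determined by $s$, the parent of $c$ and the earlier signs. Indeed, either the system is unserved then, or $\xi$ is zero and reveals nothing. Given these data, $v_c$ therefore has mean at most $1/T$, and $|e_c|$ has mean at least $\hat w$ at unserved times. Each offset is unserved with probability at least $1/M-T/J$. Hence
$$R\ge\mathbb E\,\ell(s,\pi)\ge\hat wL(1/M-T/J)-1 .$$
Letting $J\to\infty$ proves the claim. ∎

**The plans.** From now on, $\hat w=1$. Call an entry of $\xi$ *large* if its absolute value exceeds $1/L$. At any time, all systems together have at most $ML^2$ large entries. A system *shields* node $c$ for start time $s$ by setting $v_c(s+\tau_c)=L$.

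A system $i$ that is served at time $t$ sets $\eta_i(t)=-\xi_i(t)$. It then considers every regular node $c$ whose entry is large in another system. Let $h$ be the head of the stage containing $c$, and let $s=t-\tau_c$. For this start time, system $i$

1. shields $c$ at once, and
2. plans to shield all closing nodes of this stage that descend from a head other than $h$ and have a letter in $F(h)$.

Shields planned earlier are retained. All other inputs are zero.

These plans respect $\mathcal U$. Among regular siblings, a fraction of at most $ML^2/D^2$ is shielded. For given $s$ and stage, at most $ML^2D$ heads $h$ arise. By (4), the same fraction thus bounds the shields among closing siblings. Finally, $ML^3/D^2\le1/T$.

**The trigger.** Fix a start time $s$ and a word $z$ of length $j$.

- The *exposed set* $\mathcal A_s(z)$ contains system $i$ if some head with word $z$ is unshielded in system $i$, as are all its ancestors. This set can only shrink when $z$ is extended.
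- The *anchor* of $z$ is its shortest prefix with the same exposed set.
- The *energy* of $z$ is
$$\varepsilon_s(z)=\frac1{|P_j(z)|}\sum_{i}\sum_c\xi_{i,c}(s+\tau_c)^2,$$
where $c$ ranges over the regular nodes of stage $j$ whose head has word $z$.

For a stage $k>j$, let $n=\min(j-\rho,k-j)$, where $\rho$ is the length of the anchor. The triple $(s,k,z)$ is a *claim of order $n$* if
$$\mathcal A_s(z)\ne\emptyset,\qquad n\ge1,\qquad \varepsilon_s(z)\ge n^{-4}.$$
It is *present* at the times $P^s_k(z)=s+k(D+1)+P_k(z)$. All claims for $(s,k)$ are known before that stage begins.

Two claims *conflict* if they have different start times, or if they share $(s,k)$ and neither anchor is a prefix of the other. Lemma 4 below makes at least one of any two conflicting claims *yield* to the other. At time $t$, a present claim is *granted* if it yields to no present claim.

Granted claims do not conflict, so their exposed sets are nested and nonempty. The trigger serves one system in the smallest of these sets. If no claim is granted, it serves system 1.

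**Theoretical analysis.** We first show that words of high energy cannot overlap much.

**Lemma 3.** *Let $1\le n\le L$, and let $X$ be a set of words of length $j$ with $\varepsilon_s(z)\ge n^{-4}$. If $\nu_o$ is the number of words in $X$ with prefix $o$, then*
$$\sum_o\frac{\delta_j(j)}{\delta_j(|o|)}\,\nu_o^2\le64Mn^4|X| .$$

*Proof.* At each time, the squared entries of all $\xi_i$ sum to at most $M$. Hence
$$n^{-4}\sum_{z\in X}|P_j(z)|\le M\Big|\bigcup_{z\in X}P_j(z)\Big| .$$
Lemma 1(a), (d) and $M2^{-L}\le L^{-4}/4$ give $\lambda(X)\le16Mn^4$. The same holds for every nonempty subset of $X$. Repeatedly removing a word with the smallest row sum therefore shows $\sum_{z,z'\in X}\kappa(z,z')\le32Mn^4|X|$.

The sum in the statement equals $\sum_{z,z'\in X}\sum_{d\le|z\wedge z'|}\delta_j(j)/\delta_j(d)$. Its inner sum is at most $2\kappa(z,z')$. ∎

**Lemma 4.** *There are an absolute constant $C_1\ge1$ and a causal yielding rule with the following property. If $(s,k,z)$ is a claim of order $n$ and the word $\bar z$ of length $k$ extends $z$, then the claim is granted at all but a fraction $C_1M/n^2$ of the times $P_k^s(\bar z)$.*

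*Proof.* **Step 1 (different start times):** A claim yields to every claim with another start time and at least the same order. By Lemma 1(a), (c), such a claim $(s',k',z')$ occupies a fraction of at most $4\delta_{k'}(|z'|)$ of $P^s_k(\bar z)$.

Consider those with a given value $b=k'-|z'|\ge n$ that are present during stage $k$ of $s$. Their energies are at least $b^{-4}$. These energies stem from distinct entries of the $\xi_i$ within one window of $3D$ steps. By Lemma 1(a), their values $\delta_{|z'|}(|z'|)$ thus sum to at most $6Mb^4$. By (2), the occupied fraction is at most
$$24M\sum_{b\ge n}b^42^{-b}\le CM/n^2 .$$

**Step 2 (equal start times):** Let $X$ be any nonempty set of claims for $(s,k)$, identified with their words. Write $n(z)$ for the order of $z$. We show that
$$Q:=\sum_{\substack{z,z'\in X\\ \text{conflicting}}}\frac{\delta_k(|z|)\delta_k(|z'|)}{\delta_k(|z\wedge z'|)}\le CM\sum_{z\in X}\frac{\delta_k(|z|)}{n(z)^2}. \tag{6}$$

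Let $\nu_{o,j,n}$ count the claims in $X$ of length $j$ and order $n$ whose anchor has prefix $o$. For a conflicting pair, $z\wedge z'$ is a prefix of both anchors. Therefore
$$Q\le\sum_o\frac1{\delta_k(|o|)}\Big(\sum_{j,n}\delta_k(j)\,\nu_{o,j,n}\Big)^2 .$$

If $\nu_{o,j,n}>0$, then $\bar n:=\min(j-|o|,k-j)\ge n\ge1$. For fixed $o$, the numbers $(\bar nn)^{-2}$ sum to less than $6$ over all such $j$ and $n$. The Cauchy–Schwarz inequality and (3) give
$$\begin{aligned}Q&\le6\sum_{o,j,n}\bar n^2n^2\,\frac{\delta_k(j)^2}{\delta_k(|o|)}\,\nu_{o,j,n}^2\\ &\le6\cdot2^{10}\sum_{j,n}n^{-6}\delta_k(j)\sum_o\frac{\delta_j(j)}{\delta_j(|o|)}\,\nu_{o,j,n}^2 .\end{aligned}$$
Applying Lemma 3 to the claims of each length and order proves (6).

**Step 3:** By (6), some $z\in X$ satisfies
$$\sum_{z'\in X\text{ conflicting with }z}\frac{\delta_k(|z'|)}{\delta_k(|z\wedge z'|)}\le\frac{CM}{n(z)^2}. \tag{7}$$
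We start with all claims for $(s,k)$. We let such a $z$ yield to the remaining claims that conflict with it, remove it, and repeat.

If $z'$ conflicts with $z$, then $\bar z\wedge z'=z\wedge z'$. By Lemma 1(a), (b), the claims to which $z$ yields thus occupy a fraction of $P_k^s(\bar z)$ that is at most four times the bound in (7). Adding Step 1 completes the proof. ∎

**Theorem 1.** *For every $M_s\ge2$ and all sufficiently large $N$, there is a system (1) with nilpotent $A$ and polytopic constraints that satisfies Assumption 1 and*
$$\hat w_{\rm ET}(1)\ge1,\qquad \hat w_{\rm FS}(M_s-1)\le\frac{CM_s^3}{\log N}.$$
*Under the event-triggered scheme, each $\|x_i(t)\|$ is at most a system-dependent constant times the largest disturbance of any system in the preceding $N$ steps.*

*Proof.* Choose the largest $L$ with $2T\le N$. Then $L=\Theta(\log N)$, and Lemma 2 gives Assumption 1 and the bound for fixed schedules.

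Under our scheme, $e_i$ is zero when system $i$ is served and equals $\xi_i$ otherwise. The box constraints hold. It remains to show $\ell(s,\pi)\le R-1$ for every system $i$, start time $s$ and path $\pi$.

If system $i$ shields a node of $\pi$, then $\ell(s,\pi)\le L-L=0$. Assume that it does not, and let $z_k$ be the word of $\pi$ in stage $k$. Then $i\in\mathcal A_s(z_k)$ for all $k$. Entries that are not large contribute at most $1$ to (5). Every other nonzero term comes from a large entry in some stage $k$, at a time when a system $i'\ne i$ is served.

*Case 1: $i'\in\mathcal A_s(z_k)$.* Suppose this occurs for the same $i'$ in stages $k_1<k_2<L-1$. Let $h$ be the head of $\pi$ in stage $k_2$, and consider any head $h'$ with word $z_{k_2+1}$.

If $h'$ descends from $h$, system $i'$ shielded one of its ancestors in stage $k_1$. Otherwise, $h'$ descends from another head of stage $k_2$ and has its last letter in $F(h)$, so system $i'$ shields $h'$ itself. Thus $i'\notin\mathcal A_s(z_k)$ for all $k>k_2$. Each $i'$ therefore occurs in at most two stages, and Case 1 contributes at most $2(M-1)$.

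*Case 2: $i'\notin\mathcal A_s(z_k)$.* Let $\beta_k\le1$ be the contribution of these terms in stage $k$. By the Cauchy–Schwarz inequality, $\varepsilon_s(z_k)\ge\beta_k^2$. The stages split into at most $M$ runs on which $\mathcal A_s(z_k)$ is constant.

Fix a run that begins at stage $\rho$, and fix $n\ge1$. Let $j\ge\rho+n$ be the first stage of the run, if any, with $\beta_j>C_1M/n^2$. For every stage $k\ge j+n$ of the run, $(s,k,z_j)$ is a claim of order at least $n$. Whenever it is granted, the served system lies in $\mathcal A_s(z_j)=\mathcal A_s(z_k)$. Lemma 4 hence gives $\beta_k\le C_1M/n^2$.

It follows that at most $2n$ stages of the run have $\beta_k>C_1M/n^2$. As this holds for every $n$, the run contributes at most
$$2+2C_1M\sum_{n\ge1}n^{-2}\le2+4C_1M .$$

In total, $\ell(s,\pi)\le1+2(M-1)+M(2+4C_1M)=R-1$.

For the last statement, note that $\|\eta_i\|\le\|\xi_i\|$ and that $v_i$ is nonzero only within $D$ steps after a large entry. The register forgets after $T$ steps. ∎

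**Remark 2.** The state dimension of this system is bounded by $e^{O(N\log N)}$. We do not know how large the gain can be as a function of the dimension alone.

## IV. ROUND-ROBIN MODEL PREDICTIVE CONTROL

We now show that the logarithm in Theorem 1 cannot be exceeded. Round-robin with period $p$ serves system $i$ at the times $t\equiv i \pmod p$. It needs the budget $\lceil M_s/p\rceil$.

**Assumptions.** We consider any system (1) that satisfies Assumption 1 and any scheme with budget $M_c$ that is safe for some $\hat w>0$. We fix a period $p$ with
$$\theta:=1-\frac{(p-1)M_c}{M_s}>0 .$$

All states reached under the scheme lie in $\mathcal C$, since the disturbances may stop at any time. In particular, $\mathcal C$ contains the ball of radius $\hat w$. Moreover,
$$x(0)=0,\ \ u(0)=\dots=u(p-1)=0\quad\Longrightarrow\quad x(1),\dots,x(p)\in\mathcal C \tag{8}$$
for all admissible disturbances. To see this, apply the same disturbances to all systems. Since $\theta>0$, one of them is unserved at the times $1,\dots,p-1$.

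**Theoretical analysis.** We divide the first $pN$ steps into $N$ blocks of length $p$. Let $\mathbf u_j$ and $\mathbf w_j$ be the inputs and disturbances of one system in block $j$. Let $\mathcal W$ be the symmetric set of admissible $\mathbf w_j$, and put $\|b\|_*=\max_{\mathbf w\in\mathcal W}\langle b,\mathbf w\rangle$. A *periodic strategy* chooses $\mathbf u_j$ from $\mathbf w_1,\dots,\mathbf w_{j-1}$.

For the trajectory from the origin, define
$$\Phi(\mathbf u,\mathbf w)=\max_{0\le t<pN}\max\big(\|x(t+1)\|_{\mathcal C},\|u(t)\|_{\mathcal U}\big).$$
This function is finite and sublinear. Hence $\Phi(\mathbf u,\mathbf w)=\max_{(a,b)\in\mathcal D}(\langle a,\mathbf u\rangle+\langle b,\mathbf w\rangle)$ for a compact convex set $\mathcal D$.

**Lemma 5.** *There is a random pair $(a,b)\in\mathcal D$ on a finite probability space with a filtration $\mathcal F_0,\dots,\mathcal F_N$, where $\mathcal F_0$ is trivial, such that $\mathbb E[a_j|\mathcal F_{j-1}]=0$ and the following holds. With*
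$$\bar b_j=\mathbb E[b_j|\mathcal F_{j-1}],\qquad g_j=\mathbb E\big[\,\|\mathbb E[b_j|\mathcal F_j]\|_*\,\big|\,\mathcal F_{j-1}\big],$$

(a) *some periodic strategy achieves $\Phi\le2\sum_j\mathbb Eg_j$ for all admissible disturbances,*

(b) $0\le g_j\le1$,

(c) $\sum_j\mathbb E\|\bar b_j\|_*\le1$.

*Proof.* (a) Choose a finite set $V\subset\mathcal W$ with $\mathcal W\subseteq2\operatorname{conv}V$. Let $\Gamma_0$ be the smallest worst-case value of $\Phi$ that a periodic strategy achieves on disturbances $\omega\in V^N$.

These strategies form a finite-dimensional vector space. The worst case is a maximum of affine functions over the compact convex set of tuples $(P(\omega),P(\omega)a(\omega),P(\omega)b(\omega))_\omega$, where $P$ is a probability distribution and $(a,b)(\omega)\in\mathcal D$. The minimax theorem gives one such tuple with
$$\inf_{\text{strategies}}\mathbb E\big[\langle a,\mathbf u(\omega)\rangle+\langle b,\omega\rangle\big]=\Gamma_0 .$$

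Let $\mathcal F_j$ be generated by $\omega_1,\dots,\omega_j$. Since the infimum is finite, $\mathbb E[a_j|\mathcal F_{j-1}]=0$. Thus $\Gamma_0=\mathbb E\langle b,\omega\rangle\le\sum_j\mathbb Eg_j$.

For general disturbances, write each $\mathbf w_j$ as twice the mean of an independent random element of $V$. Applying twice the mean input of the optimal strategy gives $\Phi\le2\Gamma_0$ by convexity.

(b) Fix an atom of $\mathcal F_j$ and let $\mathbf w_j$ attain $\|\mathbb E[b_j|\mathcal F_j]\|_*$ there. Set all other disturbances and $\mathbf u_1,\dots,\mathbf u_j$ to zero. By (8), some deterministic later inputs give $\Phi\le1$. We take the conditional mean of $\langle a,\mathbf u\rangle+\langle b,\mathbf w\rangle\le1$ on the atom. The input terms vanish, so $\|\mathbb E[b_j|\mathcal F_j]\|_*\le1$.

(c) Choose $\mathcal F_{j-1}$-measurable disturbances $\mathbf w_j$ that attain $\|\bar b_j\|_*$. Apply them to one system under the safe scheme, leaving the others undisturbed. Its inputs $\mathbf u_j$ are then also $\mathcal F_{j-1}$-measurable. Taking the mean of $\langle a,\mathbf u\rangle+\langle b,\mathbf w\rangle\le1$ proves the claim. ∎

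A system is *interrupted* in block $j$ if it is served after the first step of that block. Let $I_j\in\{0,1\}$ indicate this event. The next lemma shows that large values of $g_j$ force interruptions.

**Lemma 6.** *Let $m\ge1$ and $\gamma_1,\dots,\gamma_N\ge0$. Let superscripts $r=1,\dots,m$ denote independent copies of the objects in Lemma 5. There is a causal disturbance rule for one system such that, whatever the other systems' disturbances are,*
$$\sum_j\gamma_jI_j\ge\sum_j\mathbb E\min\big(\gamma_j,\max_rg_j^r\big)-2m .$$

*Proof.* Let $\mathcal G_j$ be the product filtration. The variable
$$G_j=\min\big(\gamma_j,\max_rg^r_j\big)-\sum_r\|\bar b^r_j\|_*$$
is $\mathcal G_{j-1}$-measurable. For an atom $Z$ of $\mathcal G_j$, define
$$\Psi_j(Z)=\sum_{l\le j}\gamma_lI_l+\mathbb E\Big[\sum_{l\le j}\sum_r\big(\langle a^r_l,\mathbf u_l\rangle+\langle b^r_l,\mathbf w_l\rangle\big)+\sum_{l>j}G_l\,\Big|\,Z\Big].$$
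The realized $\mathbf u_l$, $\mathbf w_l$ and $I_l$ are treated as constants here. We choose disturbances and nested atoms $Z_j$ so that $\Psi_j(Z_j)$ does not decrease.

At the beginning of block $j$, the system holds a plan $\mathbf u_j^0$. Pick a copy $r$ that maximizes $g^r_j$ on $Z_{j-1}$. For each possible next outcome $o$ of this copy, let $\mathbf w(o)$ attain $\|\mathbb E[b_j^r|Z_{j-1},o]\|_*$.

Evaluate $\Psi_j$ with $\mathbf u^0_j$, $\mathbf w(o)$ and $I_j=0$. Its mean over $o$ and the next outcomes of the other copies is at least
$$\Psi_{j-1}(Z_{j-1})-G_j+g_j^r-\sum_{r'\ne r}\|\bar b_j^{r'}\|_*\ \ge\ \Psi_{j-1}(Z_{j-1}).$$
We choose an $o$ whose conditional mean is at least $\Psi_{j-1}(Z_{j-1})$ and apply $\mathbf w(o)$.

*Case 1.* The system is not interrupted. Then $\mathbf u_j=\mathbf u_j^0$, and some outcomes of the other copies give a suitable $Z_j$.

*Case 2.* The system is interrupted. We discard $o$ and average over all atoms in $Z_{j-1}$, using the realized $\mathbf u_j$ and $\mathbf w_j$. This mean is at least
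$$\Psi_{j-1}(Z_{j-1})-G_j+\gamma_j-\sum_r\|\bar b_j^r\|_*\ \ge\ \Psi_{j-1}(Z_{j-1}).$$
Again, a suitable $Z_j$ exists.

Safety gives $\Psi_N\le\sum_j\gamma_jI_j+m$. Lemma 5(c) gives $\Psi_0\ge\sum_j\mathbb E\min(\gamma_j,\max_rg_j^r)-m$. ∎

**Theorem 2.** *Let Assumption 1 hold, let some scheme with budget $M_c$ be safe for $\hat w>0$, and let $\theta=1-(p-1)M_c/M_s>0$. Then round-robin with period $p$ can be made safe for*
$$\hat w'=\frac{\theta\,\hat w}{170\,\ln(2e/\theta)\,\log_2(4N)} .$$
*Each plan depends only on the current state of the served system, and the closed loop is input-to-state stable.*

*Proof.* Put $\mu=\ln(2e/\theta)$ and $\Gamma=17\mu\log_2(4N)/\theta$, so that $\hat w'=\hat w/(10\Gamma)$.

**Step 1:** We apply Lemma 6 to all systems at once. In each block, at most $(1-\theta)M_s$ systems are interrupted. With $q_j(y)=\Pr(g_j>y)$, averaging over the systems gives
$$\sum_j\int_0^{\gamma_j}\big(\theta-(1-q_j(y))^m\big)\,dy\le2m .$$
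The integrands are nonincreasing in $y$. Maximizing over $\gamma_j\in[0,1]$ therefore yields
$$\sum_j\int_0^1\frac1m\big(\theta-(1-q_j(y))^m\big)_+\,dy\le2\qquad\text{for all }m\ge1. \tag{9}$$

If $q_j(y)\ge1/N$, some power of two $m$ satisfies $\mu\le mq_j(y)<2\mu$. For this $m$, the integrand in (9) is at least $\theta q_j(y)/(4\mu)$. At most $\log_2(4N)$ values of $m$ occur. Summing (9) over them and using Lemma 5(b), we obtain
$$\sum_j\mathbb Eg_j=\sum_j\int_0^1q_j(y)\,dy\le1+\frac{8\mu}{\theta}\log_2(4N)\le\frac\Gamma2 .$$
By Lemma 5(a), a periodic strategy achieves $\Phi\le\Gamma$. After scaling, it achieves $\Phi\le1/10$ for the bound $\hat w'$.

**Step 2:** Divide time into epochs of $pN$ steps, and put $\mathcal Z=\mathcal X\times\mathcal U$. By Assumption 1, every state in $\mathcal C$ starts an undisturbed trajectory that lies in $2\mathcal Z,\mathcal Z,\frac12\mathcal Z,\dots$ in successive epochs.

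We answer the disturbances of each epoch with the strategy of Step 1 and then let the remaining state decay in this way. By linearity and convexity, the sum of all these responses lies in $\frac1{10}(1+4)\mathcal Z=\frac12\mathcal Z$. An initial state in $\frac14\mathcal C$ adds at most $\frac12\mathcal Z$.

Let $\mathcal S$ be the set of states from which a system that is served now and then every $p$ steps can be kept safe for $\hat w'$. We have shown $\frac14\mathcal C\subseteq\mathcal S$. The set $\mathcal S$ is convex. Every $x\in\mathcal S$ has a $p$-step plan $\psi(x)$ that robustly satisfies the constraints and ends in $\mathcal S$. By compactness, the closure has the same property, so $\mathcal S$ is closed.

By (8) and scaling, the zero plan keeps a system that starts at the origin in $\frac14\mathcal C$ for $p$ steps. Hence we may take $\psi(0)=0$, and every system is in $\mathcal S$ at its first service.

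**Step 3:** For stability, we use the gauge $r=\|x\|_{\mathcal S}$ as a Lyapunov function, as is standard [13]. We apply the plan $r\psi(x/r)$, or zero if $r=0$. Let $d\hat w'$ with $d\le1$ be the largest disturbance until the next service, and let $r^+$ be the gauge at that service.

If $d\le r$, the trajectory is $r$ times an admissible one from $x/r$. If $d>r$, it is such a trajectory plus $d-r$ times an admissible one from the origin. In both cases it lies in $\max(r,d)\mathcal Z$, and $r^+\le\max(r,d)$. This proves safety.

If $d\le r/2$, the final state stays in $r\mathcal S$ after adding any vector of norm at most $r\hat w'/2$. Then $r^+\le\chi r$, where $\chi=1-\hat w'/(2\max_{x\in\mathcal S}\|x\|)<1$. Thus $r^+\le\max(\chi r,2d)$ in all cases, which gives input-to-state stability. ∎

The period $p=\lceil M_s/M_c\rceil$ respects the budget $M_c$ and has $\theta\ge1/M_s$. The period $p=\lceil M_s/(2M_c)\rceil$ respects the budget $2M_c$ and has $\theta>1/2$. Together with Theorem 1, this gives the following result.

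**Corollary 1.** *Fix $1\le M_c<M_s$. The smallest $G(N)$ such that*
$$\hat w_{\rm ET}(M_c)\le G(N)\,\hat w_{\rm FS}(M_c)$$
*for all systems (1) satisfying Assumption 1 is of order $\log N$ as $N\to\infty$. Moreover, $\hat w_{\rm ET}(M_c)\le C\log(2N)\,\hat w_{\rm FS}(2M_c)$ for all such systems, with an absolute constant $C$.*

## V. A NONLINEAR EXAMPLE

The setting of [1] also admits nonlinear dynamics, for which the logarithmic limit fails.

**Proposition 1.** *For every $M=M_s\ge2$ and $\epsilon\in(0,1)$, there is a Lipschitz system with box constraints such that $\hat w_{\rm ET}(1)\ge1$ and $\hat w_{\rm FS}(M-1)\le3\epsilon$. Its state depends only on the last $M^2+2$ inputs and disturbances.*

*Proof.* Let $\xi(t+1)=w^0(t)$ and $u\in[-1,1]$ be scalars, and let $e=\xi+u$. A scaled register stores the last $M^2$ values of $(\xi,e)$, as in Section III. From it, the system computes
$$\varphi=\max_J\Big(\min_{t\in J}|e(t)|-\epsilon^{-1}\max_{t\notin J}|\xi(t)|\Big)_+,$$
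where $t$ ranges over the stored times and $J$ over their subsets of size $M$. We scale the register so that the reading error of $\varphi$ is at most $\epsilon$ for $\hat w\le1$. A last state takes the next value $\varphi/\epsilon$ plus its disturbance and must stay in $[-3,3]$. The other state bounds are chosen large enough to be inactive.

A system *requests* service if $|\xi|>\epsilon$. The trigger keeps all systems in a queue, serves the first requesting one with $u=-\xi$, and moves it to the back. All other inputs are zero. If $\varphi>\epsilon$, the system made $M$ requests in the stored window and was never served in it. This is impossible, since only $M-1$ systems can be ahead of it. Hence the scheme is safe for $\hat w=1$.

Under a fixed schedule with budget $M-1$, some system is unserved in $M$ of the first $M^2$ steps. We set $\xi=\pm\hat w$ in exactly these steps, with the sign of the planned input. Then $\varphi\ge\hat w$, so safety requires $\hat w\le3\epsilon$. ∎

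## VI. CONCLUSION

Event-triggering can lower the peak number of plan updates from $M_s$ to one, even for identical, independent linear systems under worst-case disturbances. For convex constraints and a fixed number of systems, its largest gain in disturbance tolerance is logarithmic in the contraction horizon. For nonlinear systems, the gain is unbounded even at a fixed memory length.

Our linear construction needs a large state dimension, asymmetric constraints and plans that use the other systems' states. It remains open how much of the gain survives without each of these features, and how it depends precisely on $M_s$.
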